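# Computational Limits for Auditing Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many runs of a mechanism a polynomial-time auditor needs to certify a lower bound on its Rényi differential privacy (RDP) parameter. Kim, Varshney and Alabi showed that $\tilde O(d)$ runs suffice to match the best Donsker–Varadhan (DV) critic in a bounded $d$-parameter class, provided the empirical objective is maximized exactly. We show that this guarantee does not carry over to efficient auditors, even for **linear** critics, and we determine what replaces it.

For orders $\alpha\in(1,2]$ and critics bounded by $M$, efficient auditing takes $d^{\Theta(1+(\alpha-1)M)}$ runs. A similar formula covers every $\alpha>1$, and on open sets of parameters we find the exponent exactly. The upper bound comes from a new auditor whose exponent does not depend on the accuracy. The lower bound is unconditional for statistical query algorithms and low-degree tests. It extends to all polynomial-time algorithms under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala. We also show that accurate two-sided intervals for the class-restricted divergence are NP-hard to compute for every $\alpha>1$.

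## 1 Introduction

Private learning systems commonly state their guarantees in terms of RDP [2]. A black-box audit checks such a statement by running the system with and without a canary record and bounding the divergence between the outputs from below. Each run may require training a model, so runs are the scarce resource.

Kim, Varshney and Alabi [1] obtain such bounds by maximizing the DV objective over a class of critics. For a bounded Lipschitz class with $d$ parameters, they prove that $\tilde O(d/\varepsilon^2)$ runs give accuracy $\varepsilon$. Their theorem concerns the global maximum, which leaves a question open: *how many runs does the audit cost when the auditor also has to find the critic?*

**The gap between the objective and its optimizer.** As [1] observes, a poorly optimized critic still gives a valid certificate. However, that certificate may be zero. We study the simplest case, in which the critic is linear in $d$ fixed features of the output. For $0<\alpha<1$, and in the Kullback–Leibler limit, the objective is then concave. For $\alpha>1$, the range used by RDP, it is a difference of convex functions.

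**Our approach: counting matching moments.** A critic bounded by $M$ can certify leakage even when its first several moments agree under the two output distributions. We determine, up to a constant factor, how many moments can agree. Below that number, a good critic can be hidden in a planted constraint satisfaction problem. Above it, an auditor can partition the outputs until the moments agree within every cell, after which no linear critic has anything left to detect.

**The paper makes four contributions.**

(i) We give a distribution-free auditor that matches the best bounded linear critic. For fixed $\alpha$ and $M$, it runs in time polynomial in both $d$ and $1/\varepsilon$ (Theorem 3.2).

(ii) We construct mechanisms with a large linear certificate on which efficient auditors with too few runs certify nothing (Theorem 3.3).

(iii) We show that the two exponents agree up to an absolute constant for all $\alpha$ and $M$. Every positive integer occurs as an exact exponent (Theorem 3.4).

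(iv) We show that the two-sided interval of [1] is NP-hard to compute, however the polynomial budget of runs is chosen (Theorem 3.5).

### 1.1 Related Work

Neural estimation of Rényi divergence is analyzed in [3]. DP-Auditorium [4] audits RDP by evaluating a trained DV critic on fresh runs. Neither these works nor [1] prove that an efficient procedure matches the best critic in a class. Efficient kernel audits [5] target approximate DP. Capacity-bounded privacy [6] uses linear adversaries, with a different variational formula, to relax the privacy definition. Pseudorandom generators are known to hide large density ratios [7], but there the witness is the range of the generator. Our witness is a bounded linear function.

Our auditor uses multicalibration boosting [8], which [7] adapted to density ratios. Multicalibration suffices to minimize convex losses [9]. It also handles non-convex losses given a learner for the class composed with the loss [10]. Obtaining that learner by uniform polynomial approximation, as in [11], makes the exponent of $d$ grow without bound as $\varepsilon\to0$. We avoid this by placing a single polynomial *between* the two exponentials in the DV objective. The link between sandwiching polynomials and moment matching is classical [12], and our rounding step follows [13, 14].

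Encoding clauses as sparse vectors comes from hardness results for learning halfspaces [15]. The planted model, and statistical query lower bounds for it, are due to Feldman, Perkins and Vempala [16]. We include a short proof of the version we need, using the method of [17]. The new part of our lower bound is the construction of planted distributions that have a positive linear DV certificate and match the optimal number of moments, up to a constant factor.

## 2 Preliminaries and Background

### 2.1 Rényi Divergence and Linear Critics

Fix $\alpha>1$ and $M>0$. Let $Q$ and $P$ be the output distributions of a mechanism on two neighboring datasets. After applying any fixed feature map, we regard them as distributions on a set $\Omega\subseteq\mathbb R^d$. RDP bounds the divergence $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\mathbb E_P(dQ/dP)^\alpha$.

For a bounded critic $T$, write
$$A(T)=\mathbb E_Qe^{(\alpha-1)T},\qquad B(T)=\mathbb E_Pe^{\alpha T},\qquad V(T)=\frac{\log A(T)}{\alpha-1}-\frac{\log B(T)}{\alpha}.$$
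Hölder's inequality gives $\alpha V(T)\le D_\alpha(Q\|P)$. Adding a constant to $T$ does not change $V$.

Let $\mathcal L$ be the set of linear functions $z\mapsto\langle\theta,z\rangle$ that are bounded by $M$ in absolute value on $\Omega$. Define
$$D^{\rm lin}(Q\|P)=\alpha\sup_{T\in\mathcal L}V(T).$$

**Definition 2.1 (Audit).** An $(\varepsilon,\beta)$-audit outputs a number $\hat L$ such that, for every $P,Q$ on $\Omega$, with probability at least $1-\beta$,
$$D^{\rm lin}(Q\|P)-\varepsilon\le\hat L\le D_\alpha(Q\|P).$$

The auditor may use any method, including nonlinear critics. Our lower bounds take $\Omega$ to be the unit $\ell_1$ ball, so that $\theta$ ranges over $[-M,M]^d$. This class satisfies the hypotheses of [1] with Lipschitz constant $1$ and radius $M\sqrt d$. Thus $\tilde O(d/\varepsilon^2)$ runs suffice when time is unlimited.

### 2.2 Models of Efficient Auditing

A *statistical query (SQ) auditor of precision $n$* adaptively chooses a function $f$ and one of $P,Q$. It receives the mean of $f$ up to an adversarial error of $\sqrt{\operatorname{Var}(f)/n}$. An example is gradient ascent on $V$ with expectations known to sampling accuracy.

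A statistic has *degree at most $\Delta$* if it is a sum of functions that each depend on at most $\Delta$ runs. This includes all polynomials of degree at most $\Delta$.

Let $\pi$ be a nonconstant density with respect to the uniform distribution on $\{\pm1\}^r$. Its *order* is the least size of a nonempty set $J$ whose Fourier coefficient $\hat\pi_J$ is nonzero. A *clause* is an ordered tuple of $r$ literals on distinct variables among $d$. The distribution *planted by* $x\in\{\pm1\}^d$ weights each clause by $\pi$ evaluated at the values of its literals under $x$.

**Conjecture 2.2 ([16, Conjecture 1.5]).** Fix a strictly positive $\pi$ of order $k$, and fix $\delta>0$. No randomized polynomial-time algorithm, given $O(d^{k/2-\delta})$ independent clauses, decides with probability $2/3$ whether they are uniform or planted by some $x$.

### 2.3 Two Measures of Difficulty

Put
$$u(t)=\frac{e^{(\alpha-1)t}-1}{\alpha-1},\qquad w(t)=\frac{e^{\alpha t}-1}{\alpha}.$$

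**Definition 2.3 (Separating degree).** Let $\ell(\alpha,M)$ be the least integer $\ell\ge1$ for which some polynomial $p$ of degree at most $2\ell$ satisfies $u\le p\le w$ on $[-2M,2M]$.

**Definition 2.4 (Template).** A template is a pair $(Q,P)$ of distributions on some $\{\pm1\}^r$, one uniform and the other with a strictly positive nonconstant density $\pi$. Its *order* is the order of $\pi$. Its *value* is
$$\max_{0\le t\le M/r}\alpha V\Big(t\sum_j y_j\Big).$$
Let $k(\alpha,M)$ be the largest order of a template with positive value.

## 3 Theoretical Results

### 3.1 Matching Moments

The following lemma connects the two definitions and contains the idea behind our auditor.

**Lemma 3.1.** Let $\ell=\ell(\alpha,M)$ and $|T|\le M$. If the first $2\ell$ moments of $T$ agree under $P$ and $Q$, then $V(T)\le0$. In particular, $k(\alpha,M)\le2\ell(\alpha,M)$.

*Proof.* Choose $c\in[-M,M]$ with $\mathbb E_Pw(T-c)=0$. Then
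$$\mathbb E_Qu(T-c)\le\mathbb E_Qp(T-c)=\mathbb E_Pp(T-c)\le\mathbb E_Pw(T-c)=0.$$
Hence $A(T-c)\le1=B(T-c)$, and so $V(T)\le0$. In a template of order greater than $2\ell$, the first $2\ell$ moments of $\sum_jy_j$ agree. ∎

### 3.2 An Efficient Auditor

**Theorem 3.2 (Upper bound; proof in Appendix A.1).** Let $\ell=\ell(\alpha,M)$ and $\varepsilon,\beta\in(0,1)$. There is an algorithm that is an $(\varepsilon,\beta)$-audit for every $\Omega\subseteq\mathbb R^d$ and uses
$$n\le C\binom{d+\ell}{\ell}\left(\frac{\ell e^{\alpha M}}{\varepsilon}\right)^{C}\log\frac2\beta$$
runs, where $C$ is an absolute constant. It performs $\operatorname{poly}(n,\alpha)$ arithmetic operations.

The dependence on dimension is $O(d^\ell)$ at every accuracy. No bound on the norms of $\theta$ or $z$ is needed.

### 3.3 Lower Bound Analysis

**Theorem 3.3 (Lower bound; proof in Appendix A.2).** Fix a template of order $k$ and value $\rho>0$. Fix $\varepsilon<\rho$ and $\delta\in(0,1/2)$. For all large $d$, there are distributions $U$ and $Q_x,P_x$ on the unit $\ell_1$ ball, indexed by $x\in\{\pm1\}^d$, with
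$$D^{\rm lin}(Q_x\|P_x)\ge\rho\quad\text{for every }x.$$
For $n\le d^{k/2-\delta}$ and $\Delta=d^{\delta/k}$, the following hold.

(a) No SQ auditor of precision $n$ that makes at most $e^\Delta$ queries is an $(\varepsilon,1/4)$-audit.

(b) Let $F$ be a statistic of degree at most $\Delta$, computed from $n$ runs on each dataset. Then
$$|\mathbb E_1F-\mathbb E_0F|^2\le O(d^{-\delta/2})\operatorname{Var}_0F,$$
where $0$ denotes the pair $(U,U)$ and $1$ denotes $(Q_x,P_x)$ with uniform $x$.

(c) Under Conjecture 2.2, no polynomial-time algorithm using $n$ runs is an $(\varepsilon,1/4)$-audit.

The auditor cannot distinguish the leaking mechanism from a perfectly private one, on which it must not report a positive number. The bound therefore also rules out certifying any fixed fraction of $D^{\rm lin}$. It applies as well to every critic class that contains $\mathcal L$.

### 3.4 The Exponent

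Let $a=(\alpha-1)M$, and let $\kappa$ be the unique solution of
$$(\kappa/a)^\kappa=\alpha,\qquad\kappa>a.$$
Since $\kappa\log(\kappa/a)\ge\kappa-a$, we have $a<\kappa\le a+\log\alpha$.

**Theorem 3.4 (Matching exponents; proof in Appendix A.3).**

(a) For all $\alpha>1$ and $M>0$,
$$\max\{1,\kappa/210\}\le k(\alpha,M)\le2\ell(\alpha,M)\le15\kappa+3.$$

(b) If $a\ge77$, some template has order greater than $a/77$ and value at least $\alpha M/10$.

(c) For each integer $j\ge1$, we have $k(\alpha,M)=2\ell(\alpha,M)=2j$ whenever $a\le1$ and
$$e^{4j}(2j/a)^{2j-2}\le\alpha\le e^{-6}(2a)^{-(2j-1)}.$$
This interval has nonempty interior for all sufficiently small $a$.

Under Conjecture 2.2, the optimal exponent of $d$ for polynomial-time auditing, at sufficiently small constant $\varepsilon$, lies between $k(\alpha,M)/2$ and $\ell(\alpha,M)$. It is therefore $\Theta(1+\kappa)$ with absolute constants, which is $\Theta(1+(\alpha-1)M)$ for $\alpha\le2$. In the regions of part (c), it equals $j$. In the SQ model, the exponent of the precision is $\Theta(1+\kappa)$ unconditionally (Remark A.3).

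### 3.5 Two-Sided Confidence Intervals

An audit is allowed to certify more than $D^{\rm lin}$. The interval in [1] must also bound $D^{\rm lin}$ from above, and this is a harder task.

**Theorem 3.5 (Hardness of estimation; proof in Appendix A.4).** For every $\alpha>1$ and $M>0$, there is an $\varepsilon_0>0$ with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm running in time $\operatorname{poly}(d)$ estimates $D^{\rm lin}$ to within $\varepsilon_0$, with probability $3/4$, for all pairs on the unit $\ell_1$ ball.

## 4 A Worked Example

Take $\alpha=2$, one of the orders used in the experiments of [1].

The function $(e^t-1-t)/t^2$ is increasing. On $[-2/3,2/3]$ this gives
$$\frac{u(t)-t}{t^2}<0.64\qquad\text{and}\qquad\frac{w(t)-t}{t^2}>0.67.$$
So $p(t)=t+\frac23t^2$ separates $u$ from $w$, and $\ell(2,1/3)=1$.

For $M=2$, let $Q$ be uniform on $\{\pm1\}^3$, and give $P$ the density $1-0.99\,y_1y_2y_3$. This template has order $3$. Taking $t=2/3$ shows that its value is at least
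$$\log\frac{\cosh^6(2/3)}{\cosh^3(4/3)-0.99\sinh^3(4/3)}>0.17.$$

At accuracy $\varepsilon=0.1$, we obtain the following numbers of runs. The lower bounds are in the sense of Theorem 3.3.

| Critic bound | Unlimited time [1] | Efficient auditors |
|---|---|---|
| $M\le1/3$ | $\tilde O(d)$ | $O(d)$ |
| $M\ge2$ | $\tilde O(d)$ | at least $d^{3/2-o(1)}$ |
| $M\ge77$ | $\tilde O(d)$ | between $d^{M/154}$ and $O(d^{7.5M+7})$ |

## 5 Conclusion

In the statistical theory of DV auditing, the critic bound $M$ affects only the factor in front of $d$. For efficient auditors it enters the exponent, and we have determined that exponent up to a constant factor.

These are worst-case results for high-dimensional outputs. They do not imply that the scalar-loss experiments of [1] are hard. Our auditor's polynomial dependence on $e^{\alpha M}/\varepsilon$ is large, and we have not optimized it. Reducing that dependence and finding the exact exponent for all $(\alpha,M)$ remain open.

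## Appendix A: Deferred Proofs

Write $\Lambda=e^{\alpha M}$, so that $\alpha M\le\Lambda$. If $|T|\le M$, then $A(T),B(T)\ge1/\Lambda$ and
$$|e^{(\alpha-1)T}-1|\le(\alpha-1)M\Lambda,\qquad|e^{\alpha T}-1|\le\alpha M\Lambda.$$
The logarithm is $\Lambda$-Lipschitz on $[1/\Lambda,\infty)$. Hence, if $V'$ is the objective of a pair with $\|Q'-Q\|_1,\|P'-P\|_1\le\zeta$, then
$$\alpha|V'(T)-V(T)|\le2\Lambda^3\zeta.\tag{1}$$

### A.1 Proof of Theorem 3.2

One run gives a labelled example $(Z,Y)$. Here $Y$ is a fair bit, and $Z$ is drawn from $Q$ if $Y=1$ and from $P$ if $Y=0$. Let $\mathcal G$ be the set of polynomials of degree at most $\ell$ that are bounded by $1$ in absolute value on $\Omega$. Set
$$N=\binom{d+\ell}{\ell},\qquad m=\lceil128\Lambda^5/\varepsilon\rceil,\qquad\gamma=\frac1{36\ell m^2},\qquad\eta=\frac{\gamma^2}{32}.$$
The *cells* of a function $h:\Omega\to[0,1]$ are the preimages of $m$ intervals of equal length that partition $[0,1]$.

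> **Algorithm 1: Auditing by partitioning**
>
> 1. Start with $h\equiv1/2$.
> 2. For each cell $S$ and sign $\sigma$, call the routine of Lemma A.1 on fresh examples, with $\xi=\sigma(Y-h(Z))1_S(Z)$.
> 3. If some call returns $f$, replace $h$ by $h+\sigma\eta1_Sf$, clipped to $[0,1]$, and go to line 2.
> 4. Form the empirical objective $\hat V$ from fresh runs. Among critics that are constant on cells and bounded by $M$, find $\hat T$ maximizing $\alpha\hat V$ to within $\varepsilon/4$.
> 5. Return $\hat L=\alpha\hat V(\hat T)-\varepsilon/4$.

**Step 1: Searching for a correlated square.**

**Lemma A.1.** Let $|\xi|\le1$. There is a polynomial-time routine that uses $n_0=O(\gamma^{-4}(N+\log(1/\delta)))$ copies of $(Z,\xi)$ and, with probability at least $1-\delta$, does one of the following:

- it returns $f:\Omega\to[0,1]$ with $\mathbb E\,\xi f(Z)\ge\eta$;
- it correctly reports that $\mathbb E\,\xi g(Z)^2\le\gamma$ for all $g\in\mathcal G$.

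*Proof.* Let $\psi(z)\in\mathbb R^N$ list the monomials of degree at most $\ell$, and put $f_v=\min\{1,\langle v,\psi\rangle^2\}$. Then
$$f_v=\int_0^1\Big(1\{\langle v,\psi\rangle>\sqrt t\}+1\{\langle v,\psi\rangle<-\sqrt t\}\Big)\,dt.$$
For a family of sets $E$ of VC dimension $D$, the empirical means of $\xi1_E$ deviate uniformly by $O(\sqrt{(D+\log(1/\delta))/n_0})$, with probability $1-\delta/2$. This is the VC inequality combined with the contraction principle [18]. Halfspaces in $\mathbb R^N$ have $D=N+1$, so we may assume
$$\sup_v|\hat{\mathbb E}\,\xi f_v-\mathbb E\,\xi f_v|\le\eta.\tag{2}$$

Write $\psi_i=\psi(Z_i)$. Find a feasible $W$ within $\gamma/16$ of the optimum of
$$\max\ \hat{\mathbb E}[\xi\,\psi^\top W\psi]\quad\text{subject to}\quad W\succeq0,\quad\psi_i^\top W\psi_i\le1\ \text{ for all }i.$$
To see that this takes polynomial time, choose coordinates on the span of the $\psi_i$ in which $\sum_i\psi_i\psi_i^\top=I$. The feasible set then contains $\{0\preceq W\preceq I\}$, and its elements have trace at most $n_0$. So the ellipsoid method applies.

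Draw $\lceil16\gamma^{-2}\log(2/\delta)\rceil$ independent vectors $v\sim\mathcal N(0,\gamma W/4)$. Return any $f_v$ with $\hat{\mathbb E}\,\xi f_v\ge2\eta$, and report the second outcome if there is none. By (2), a returned function has $\mathbb E\,\xi f_v\ge\eta$.

Now suppose some $g=\langle v_0,\psi\rangle\in\mathcal G$ has $\mathbb E\,\xi g^2>\gamma$. Then $v_0v_0^\top$ is feasible and $g^2=f_{v_0}$, so $W$ has objective value at least $7\gamma/8$. A centered Gaussian $G$ of variance at most $1$ satisfies
$$\mathbb E(G^2-4/\gamma)_+\le\frac\gamma{16}\,\mathbb EG^4\le\frac{3\gamma}{16}.$$
Applying this at each sample point gives
$$\mathbb E_v\hat{\mathbb E}\,\xi f_v\ge\frac\gamma4\left(\frac{7\gamma}8-\frac{3\gamma}{16}\right)\ge4\eta.$$
Since $\hat{\mathbb E}\,\xi f_v\le1$, each draw succeeds with probability at least $2\eta=\gamma^2/16$. All draws fail with probability at most $\delta/2$. ∎

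**Step 2: Termination.** The potential $\mathbb E(Y-h(Z))^2$ starts at $1/4$. Clipping cannot increase it, so each update lowers it by at least $2\eta\,\mathbb E\,\xi f-\eta^2\ge\eta^2$. Thus there are at most $1/(4\eta^2)$ updates and at most $m/\eta^2$ calls. We abort if this budget is exceeded. The function $h$ is evaluated by replaying the updates.

Take $\delta=\beta\eta^2/(2m)$ in each call. With probability at least $1-\beta/2$, the loop ends with
$$\big|\mathbb E[(Y-h)1_Sg^2]\big|\le\gamma\quad\text{for every cell }S\text{ and every }g\in\mathcal G.\tag{3}$$

**Step 3: Replacing a linear critic by constants.**

**Lemma A.2.** If (3) holds, then for each $T\in\mathcal L$ there is a critic $T'$, constant on cells and bounded by $M$, with $\alpha V(T')\ge\alpha V(T)-\varepsilon/4$.

*Proof.* Fix a cell $S$ and a number $c\in[-M,M]$. Let $F=p(T-c)$, with $p$ as in Definition 2.3. On $[-2M,2M]$ we have
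$$|p|\le\max\{|u|,|w|\}\le2M\Lambda^2\le H:=2\Lambda^3/\alpha.$$
Expand $F=\sum_{j=0}^{2\ell}b_jC_j(T/M)$ in Chebyshev polynomials. The coefficients satisfy $|b_j|\le2H$. Now use the identities
$$C_j=2C_{\lceil j/2\rceil}C_{\lfloor j/2\rfloor}-C_{j\bmod2}C_0,\qquad g_1g_2=\Big(\frac{g_1+g_2}2\Big)^2-\Big(\frac{g_1-g_2}2\Big)^2.$$
They express $F$ as a linear combination of squares of members of $\mathcal G$. The absolute values of its coefficients sum to at most $12H(2\ell+1)\le36\ell H$. By (3),
$$\big|\mathbb E[(Y-h)1_SF]\big|\le36\ell H\gamma.\tag{4}$$

Let $\bar h$ be the midpoint of the interval that defines $S$, and put $e_S=36\ell H\gamma+H\Pr(Z\in S)/m$. Replacing $h$ by $\bar h$ in (4) gives
$$\big|(1-\bar h)\,\mathbb E_Q[1_SF]-\bar h\,\mathbb E_P[1_SF]\big|\le2e_S.\tag{5}$$
This holds for every $c\in[-M,M]$. We now choose $c$ by the intermediate value theorem.

- If $\bar h\le1/2$, choose $c$ with $\mathbb E_P[1_Sw(T-c)]=0$. Then $\mathbb E_P[1_SF]\le0$, so (5) gives $\mathbb E_Q[1_SF]\le4e_S$.
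- If $\bar h>1/2$, choose $c$ with $\mathbb E_Q[1_Su(T-c)]=0$. Then $\mathbb E_Q[1_SF]\ge0$, so (5) gives $\mathbb E_P[1_SF]\ge-4e_S$.

Since $u\le p\le w$, in both cases
$$\mathbb E_Q[1_Su(T-c)]\le4e_S,\qquad\mathbb E_P[1_Sw(T-c)]\ge-4e_S.$$

Set $T'=c$ on $S$. Multiply these two inequalities by $(\alpha-1)e^{(\alpha-1)c}$ and $\alpha e^{\alpha c}$, respectively, and sum over the cells. Since $\sum_Se_S\le2H/m$, we obtain
$$A(T)-A(T')\le\frac{8(\alpha-1)\Lambda H}m,\qquad B(T')-B(T)\le\frac{8\alpha\Lambda H}m.$$
All four expectations are at least $1/\Lambda$. Therefore
$$\alpha\big(V(T)-V(T')\big)\le\frac{16\alpha\Lambda^2H}m=\frac{32\Lambda^5}m\le\frac\varepsilon4.\qquad∎$$

**Step 4: The certificate.** Take $O(\Lambda^6\varepsilon^{-2}(m+\log(1/\beta)))$ fresh runs on each dataset. With probability at least $1-\beta/2$, both vectors of cell frequencies, $\hat q$ and $\hat p$, have $\ell_1$ error at most $\varepsilon/(8\Lambda^3)$. By (1), we then have $\alpha|\hat V-V|\le\varepsilon/4$ for all critics considered in line 4. Hence $\hat L\le\alpha V(\hat T)\le D_\alpha(Q\|P)$. Also, for every $T\in\mathcal L$,
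$$\hat L\ge\alpha\hat V(T')-\frac\varepsilon2\ge\alpha V(T')-\frac{3\varepsilon}4\ge\alpha V(T)-\varepsilon.$$

It remains to implement line 4. Cells containing no sample do not affect $\hat V$. On any other cell, the derivative of $\hat V$ in the critic's value $t_S$ has the sign of
$$\log(\hat q_S/\hat p_S)-\log(\hat A/\hat B)-t_S.$$
So at a maximizer, $t_S$ equals $\log(\hat q_S/\hat p_S)-c$ clipped to $[-M,M]$, for a single $c$ with $|c|\le2\alpha M$. Since $\hat V$ is $2$-Lipschitz in the supremum norm, it suffices to search for $c$ on a grid of spacing $\varepsilon/(8\alpha)$.

Adding the runs used in Steps 2 and 4 proves the theorem. ∎

**Remark A.3 (An SQ version).** Let $\Omega$ be the unit $\ell_1$ ball, so that every monomial is bounded by $1$. The monomial coefficients of $C_j(T/M)$ have absolute sum at most $(3d)^j$. Thus (4) holds if $|\mathbb E[(Y-h)1_Sf]|\le\gamma':=\gamma(3d)^{-2\ell}$ for every monomial $f$ of degree at most $2\ell$.

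Replace Lemma A.1 by querying these means to accuracy $\gamma'/4$. Whenever an answer exceeds $3\gamma'/4$ in absolute value, update $h$ by that signed monomial on $S$, with step $\gamma'/2$. Steps 2–4 then apply as before, with the cell probabilities also obtained by queries. For fixed $\alpha,M,\varepsilon$, this is an SQ audit of precision $O(d^{4\ell})$ that makes $d^{O(\ell)}$ queries.

### A.2 Proof of Theorem 3.3

**Step 1: Planting the template.** Take disjoint blocks $I_1,\dots,I_r\subseteq[d]$, each of size $d_0=\lfloor d/r\rfloor$. Draw $i_j\in I_j$ uniformly and independently, draw $y$ from one side of the template, and output
$$z=\frac1r\sum_{j=1}^ry_jx_{i_j}e_{i_j}.$$
The two sides of the template define $Q_x$ and $P_x$. The uniform side gives a law $U$ that does not depend on $x$. The other side has density $\Pi_x(z)=\pi((s_jx_{i_j})_j)$ with respect to $U$, where $s_j$ is the sign of $z_{i_j}$.

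For $0\le t\le M/r$, the vector $\theta=rtx$ lies in $[-M,M]^d$ and satisfies $\langle\theta,z\rangle=t\sum_jy_j$. Hence $D^{\rm lin}(Q_x\|P_x)\ge\rho$.

The corresponding mechanism samples $Q_x$ when the canary is present and $P_x$ otherwise. It is efficient, and it satisfies pure DP with parameter $\max|\log\pi|$, independent of $d$.

**Step 2: Correlations.** For independent uniform $x,x'$, put $o_j=d_0^{-1}\sum_{i\in I_j}x_ix_i'$. Orthogonality of characters gives
$$\Xi:=\mathbb E_U(\Pi_x-1)(\Pi_{x'}-1)=\sum_{|J|\ge k}\hat\pi_J^2\prod_{j\in J}o_j.$$
The $o_j$ are independent, and Khintchine's inequality gives $\|o_j\|_q\le\sqrt{q/d_0}$. Also $\sum_J\hat\pi_J^2\le2^r$. By Minkowski's inequality, for integers $1\le q\le d_0$,
$$\big\|\mathbb E_x(\Pi_x-1)^{\otimes q}\big\|_{L^2(U^q)}^2=\mathbb E\,\Xi^q\le\big(2^r(q/d_0)^{k/2}\big)^q.\tag{6}$$

**Step 3: Statistical queries.** Let $\lambda=\min\pi>0$, and consider a query $f$ to the planted side. If $f$ is constant on the support of $U$, the answer $\mathbb E_Uf$ is exact. Otherwise, normalize it so that $\mathbb E_Uf=0$ and $\mathbb E_Uf^2=1$. Its variance under the planted law is then at least $\lambda$.

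Let $q$ be an even integer in $[2\Delta,2\Delta+2]$. By Cauchy–Schwarz and (6),
$$\mathbb E_x\big(\mathbb E_Uf(\Pi_x-1)\big)^q\le\big(2^r(q/d_0)^{k/2}\big)^{q/2}.$$
By Markov's inequality, the answer $\mathbb E_Uf$ is therefore admissible for all but a fraction
$$\big(\lambda^{-1}n2^r(q/d_0)^{k/2}\big)^{q/2}=\big(O(d^{-\delta/2})\big)^{q/2}\le e^{-2\Delta}$$
of the vectors $x$.

Fix the auditor's coins and answer every query by its mean under $U$. By a union bound, the whole transcript is admissible for all but an $e^{-\Delta}$ fraction of $x$. It is also admissible for $(U,U)$, where an audit outputs $\hat L\le0$ with probability at least $3/4$. So for some $x$ and some admissible oracle, $\hat L\le0<\rho-\varepsilon$ with probability at least $3/4-e^{-\Delta}$. This proves (a).

**Step 4: Low-degree statistics.** Let $z_1,\dots,z_n$ be the runs on the planted side. The likelihood ratio of the two hypotheses is
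$$\sum_{I\subseteq[n]}\mathbb E_x\prod_{i\in I}(\Pi_x(z_i)-1).$$
Its terms are orthogonal under the null, and those with $|I|>\Delta$ are orthogonal to $F$. Cauchy–Schwarz and (6) give
$$|\mathbb E_1F-\mathbb E_0F|^2\le\operatorname{Var}_0F\sum_{1\le q\le\Delta}\big(n2^r(\Delta/d_0)^{k/2}\big)^q=O(d^{-\delta/2})\operatorname{Var}_0F.$$
This proves (b).

**Step 5: The reduction.** Given clauses as in Conjecture 2.2, keep those whose $j$th variable lies in $I_j$ for every $j$. The tuple of variables is uniform under both hypotheses, so each clause is kept with probability at least $(2r)^{-r}$. Encode a kept clause as $\frac1r\sum_js_je_{i_j}$, where $s_j$ is the sign of its $j$th literal.

This produces samples from $U$ in the uniform case and from the density $\Pi_x$ in the planted case. With probability at least $11/12$, $O(n)$ clauses yield $n$ samples. The other side of the pair is $U$, which we sample ourselves. Run the audit and answer "planted" if $\hat L>0$. The answer is correct with probability at least $2/3$, which proves (c). ∎

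### A.3 Proof of Theorem 3.4

Write $s=\alpha/(\alpha-1)$.

**Step 1: A separating polynomial.** We claim that $2\ell(\alpha,M)\le i+1$ for every odd $i\ge1$ such that
$$4\alpha e^{6a}(2a)^i\le(i+2)!.\tag{7}$$
Substitute $\tau=(\alpha-1)t$, so that $|\tau|\le2a$, and let $\Phi_\sigma(\tau)=\int_0^\tau e^{\sigma y}dy$. Then $(\alpha-1)u=\Phi_1$ and $(\alpha-1)w=\Phi_s$. For $\sigma>0$,
$$\partial_\sigma\Phi_\sigma(\tau)=\int_0^\tau ye^{\sigma y}dy\ge e^{-\sigma|\tau|}\tau^2/2.$$
Integrating over $[1,1+1/\alpha]\subseteq[1,\min\{s,2\}]$ gives
$$\Phi_s-\Phi_1\ge2b\tau^2,\qquad b=\frac{e^{-4a}}{4\alpha}.$$

The Taylor polynomial of $\Phi_1$ of degree $i+1$ has error at most $e^{2a}(2a)^i\tau^2/(i+2)!$. By (7), this is at most $b\tau^2$. Adding $b\tau^2$ to that polynomial places it between $\Phi_1$ and $\Phi_s$, which proves the claim.

Now let $i$ be the least odd integer with $i\ge15\kappa$. Then $e^{6a}\le e^i$ and $(i+2)!\ge4(i/e)^i$. Since $2e^2<15$,
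$$\frac{(i+2)!}{4e^{6a}(2a)^i}\ge\Big(\frac i{2e^2a}\Big)^i\ge\Big(\frac\kappa a\Big)^\kappa=\alpha.$$
So (7) holds, and $2\ell(\alpha,M)\le15\kappa+3$.

**Step 2: A template from a linear code.** Suppose $a\ge77$. Put $j=\lfloor a/77\rfloor$ and $r=10j$. The binary entropy of $1/10$ is less than $0.47$, so fewer than $2^{4.7j}$ vectors in $\mathbb F_2^r$ have weight at most $j$.

Draw $\Gamma\in\mathbb F_2^{5j\times r}$ uniformly. The expected number of nontrivial row combinations of weight at most $j$ is less than $2^{5j}2^{4.7j}2^{-10j}<1$. Fix a $\Gamma$ that has none. In particular, it has full row rank. Since $2^{4.7j}<2^{5j}$, there is a syndrome $b_0$ such that every solution of $\Gamma\omega=b_0$ has weight greater than $j$.

Let $P_0$ be the law of $y=((-1)^{\omega_i})_{i\le r}$ for a uniform solution $\omega$. Its Fourier coefficients vanish outside the row space of $\Gamma$, so its order is at least $j+1>a/77$. On its support, $\sum_iy_i\le4r/5$.

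Let $Q$ be uniform, and let $P=(1-\lambda)P_0+\lambda Q$ with $\lambda=e^{-\alpha M/5}$. For $T=\frac Mr\sum_iy_i$,
$$A(T)\ge2^{-r}e^a,\qquad B(T)\le e^{4\alpha M/5}+\lambda e^{\alpha M}=2e^{4\alpha M/5}.$$
Since $(r+1)\log2\le7.7j\le a/10$,
$$V(T)\ge\frac M5-\frac{(r+1)\log2}{\alpha-1}\ge\frac M{10}.$$
This proves (b).

**Step 3: A template from a parity.** We claim that $k(\alpha,M)\ge r$ for every integer $r\ge2$ such that
$$\alpha\ge e^{2r}\max\{1,r/a\}^{r-2}.\tag{8}$$
Let $P$ be uniform, and give $Q$ the density $1+\frac12\prod_iy_i$, which has order $r$. Put $\tau=\min\{1,a/r\}$ and $T=\frac\tau{\alpha-1}\sum_iy_i$. Then
$$(\alpha-1)V(T)=\log\Big(1+\frac{\tanh^r\tau}2\Big)-r\Big(\frac{\log\cosh s\tau}s-\log\cosh\tau\Big).$$
The derivative of $\sigma\mapsto\sigma^{-1}\log\cosh\sigma\tau$ is $\sigma^{-2}\int_0^{\sigma\tau}y\operatorname{sech}^2y\,dy$, which is at most $\tau^2/2$. Also $\tanh\tau\ge\tau/2$, and $\log(1+y)\ge2y/3$ on $[0,1/2]$. Hence
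$$(\alpha-1)V(T)\ge\frac13\Big(\frac\tau2\Big)^r-\frac{r\tau^2}{2(\alpha-1)}.$$
Because $e^{2r}\ge1+r2^{r+1}$, condition (8) gives $\alpha-1\ge r2^{r+1}\tau^{2-r}$. The subtracted term is then at most $\frac14(\tau/2)^r$, so $V(T)>0$.

**Step 4: Combining the cases.** Take $r=1$, let $P$ be uniform, and let $Q(1)=3/4$. The function $t\mapsto V(ty)$ vanishes at zero and has derivative $1/2$ there. So $k(\alpha,M)\ge1$, which settles the lower bound in (a) when $\kappa\le210$. Now suppose $\kappa>210$.

- If $\kappa<ea$, then $a>77$, and Step 2 gives $k(\alpha,M)>a/77>\kappa/210$.
- If $\kappa\ge ea$, take $r=\lfloor\kappa/3\rfloor$. The right side of (8) is at most $(\kappa/a)^{3r}\le\alpha$, so $k(\alpha,M)\ge r\ge\kappa/210$.

Together with Lemma 3.1 and Step 1, this proves (a).

The hypotheses of (c) imply (7) with $i=2j-1$ and (8) with $r=2j$. Thus $2j\le k(\alpha,M)\le2\ell(\alpha,M)\le2j$. The ratio of the upper endpoint in (c) to the lower endpoint is proportional to $1/a$, so it exceeds $1$ for small $a$. ∎

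### A.4 Proof of Theorem 3.5

**Step 1: Encoding a graph.** Take a graph on $[d]$, and let $c^*\in[1/2,1]$ be the largest fraction of its edges in a cut. Let $Q_0$ be the law of $(e_i-e_j)/2$ for a uniform edge with a uniform orientation. Let $P_0$ be the point mass at $0$. For this pair, $B=1$, and $A$ is the average over edges of
$$\cosh\big((\alpha-1)(\theta_i-\theta_j)/2\big).$$
This average is convex in $\theta$, so it is maximized at a vertex of $[-M,M]^d$. Therefore
$$D^{\rm lin}(Q_0\|P_0)=\frac\alpha{\alpha-1}\log\big(1+(\cosh a-1)c^*\big).$$
As a function of $c^*\in[0,1]$, the right side has derivative at least $b=\frac\alpha{\alpha-1}(1-1/\cosh a)>0$. Set $\varepsilon_0=b/200$.

**Step 2: Making the mechanism private.** Let $Q=(1-\lambda)Q_0+\lambda P_0$ and $P=(1-\lambda)P_0+\lambda Q_0$, where $\lambda\in(0,1/2)$ is a rational constant with $4\Lambda^3\lambda\le\varepsilon_0$. This pair has bounded privacy loss and can be sampled efficiently from the graph. By (1), the mixing changes $D^{\rm lin}$ by at most $\varepsilon_0$.

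**Step 3: Recovering the cut value.** An $\varepsilon_0$-accurate estimate of $D^{\rm lin}(Q\|P)$ determines $c^*$ to within $1/100$, and hence to within a factor of $0.96$. Approximating the maximum cut value within any constant factor greater than $16/17$ is NP-hard [19]. A polynomial-time estimator would therefore imply $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
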